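# Limits of convex relaxations for convolutional neural nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a convolutional net with one ReLU filter of size $m$, applied to $k$ non-overlapping patches of a Gaussian input, where $m$ and $k$ are polynomially related. A planted filter is easy to learn in this model. We prove that, if worst-case lattice problems are hard, every polynomial-time relaxation of the training problem nevertheless fails, for any polynomial number of samples. With noisy labels, the optimal loss is of order $k$ while the relaxed optimum is below any inverse polynomial. With noiseless labels, no randomly perturbed relaxation recovers the filter. Under an exponential hardness assumption we also locate the phase transition: certifying the optimal loss up to a constant factor takes time $\exp(\min(m,\sqrt k)^{1\pm o(1)})$.

**Keywords:** Convolutional neural networks, convex relaxations, certification, quiet planting, learning with errors

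## 1. Introduction

A convex relaxation offers something that local search does not: a lower bound on the training loss that is valid for every data set. Bartan and Pilanci [1] relaxed the training of a convolutional filter and used a random linear perturbation to select a solution. Their sample bound hides a factor $2^k$, but their experiments suggest that the relaxation catches up with gradient descent as the number of patches $k$ grows. This leaves open whether some relaxation, perhaps a lifted or semidefinite one, matches local search for large $k$ with polynomial time and data. We show that none does, under a standard lattice assumption. The reason is that a Gaussian training set cannot be efficiently distinguished from one that is also fitted by a second, secret filter. That filter can be placed next to any prescribed unit vector, and it reproduces even the label noise.

### 1.1 Related Work and Contributions

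Learning is well understood in this model. Gradient descent minimizes the Gaussian population loss, although worst-case training is NP-hard [2]. Symmetric inputs suffice for efficient learning [3], and general positive combinations of ReLUs are now learnable in polynomial time on Gaussian inputs [4, 5]. Convex approaches include nuclear norm relaxations [6] and exact reformulations of size exponential in the input or filter dimension [7, 8]. The subsampled programs of [9] bound the optimum from above, and anchored regression [10] takes its objective from a preliminary estimate. Our theorems do not conflict with either.

We follow the quiet planting approach to certification of Bandeira, Kunisky and Wein [11]. Our source of hardness is continuous learning with errors, together with the rejection sampler that turns it into "Gaussian pancakes" [12]. Mixtures of shifted pancakes appear in [13], and pancakes hide backdoors in [14]. The closest result is by Diakonikolas, Kane and Ren [15]. They use the order-$h^2$ correlation between a ReLU and a signal of period $h$, which also underlies our Lemma 1. Their planted neuron lowers the loss by a vanishing fraction, which excludes only nearly exact optimization. Large gaps were known where learning itself is hard, with signed output weights [16, 17] or non-Gaussian inputs [18]. We know of no earlier result excluding all efficient relaxations for a ReLU network that is easy to learn.

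This paper makes three contributions. First, we plant a filter that fits every label to any inverse polynomial accuracy (Theorem 1). The new device is a chain of secret keys, each of which cancels the error left by its predecessor. Second, we deduce that all efficient relaxations fail (Theorem 2). We also show that adding accurately labeled examples can make learning hard (Theorem 3), in the spirit of monotone adversaries [19, 20]. Third, we determine the cost of certification (Theorem 4). Its upper bound uses moment matching and sandwiching polynomials, as in testable learning [21, 22].

## 2. A Single Neuron

Let $\sigma(t)=\max(t,0)$. Let $Z$ be standard normal with density $\phi$, and put $\mu=\mathbb E\sigma(Z)=1/\sqrt{2\pi}$. This section asks how far the mean of a neuron can move while its input still looks Gaussian.

*Efficient* means computable by randomized circuits of polynomial size, and *negligible* means smaller than every inverse polynomial. Two distributions are *indistinguishable* if every efficient test has negligible advantage. As is customary, we ignore the rounding of real numbers to polynomially many bits. The standard concentration and VC inequalities we use are in [23].

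### 2.1 A hidden bias

In continuous learning with errors (CLWE), a secret $s$ is uniform on the unit sphere of $\mathbb R^\kappa$. One receives independent samples $(g,z)$ with

$$g\sim N(0,I_\kappa),\qquad z=\sqrt\kappa\, s^Tg+e \bmod 1,\qquad e\sim N(0,\zeta^2).$$

The task is to distinguish these from *null* samples, in which $z$ is uniform and independent of $g$.

**Assumption 1.** For every constant $b\ge1$ and $\zeta=\kappa^{-b}$, CLWE samples and null samples are indistinguishable.

Bruna, Regev, Song and Tang [12] give a polynomial-time quantum reduction to this problem from the worst-case lattice problems GapSVP and SIVP, with approximation factor $\tilde O(\kappa/\zeta)$. They require a frequency $\gamma\ge2\sqrt\kappa$ with $\gamma/\zeta$ polynomially bounded, and ours is $\gamma=\sqrt{2\pi\kappa}$ in their normalization. Assumption 1 therefore follows if polynomial-size quantum circuits cannot approximate these problems within polynomial factors.

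Put $h=\kappa^{-1/2}$. To *sample with offset* $\psi\in\mathbb R$, draw pairs $(g,z)$ until $z-\psi/h$ is within $\zeta$ of an integer, and return $g$. On null samples, each draw is accepted with probability $2\zeta$, and the output is exactly $N(0,I_\kappa)$ for every $\psi$. On CLWE samples, write $\nu_\psi$ for the law of $t=s^Tg$. It does not depend on $s$, and it is concentrated near $\psi+h\mathbb Z$.

**Lemma 1.** *Let $\kappa$ be large and $\zeta\le h^2$. Each CLWE draw is accepted with probability at least $\zeta$, and $\mathbb E_{\nu_\psi}e^{t^2/4}\le2$. Uniformly over $|\alpha|\le1$,*

$$
\begin{aligned}
\mathbb E_{\nu_{-\alpha}}\sigma(\alpha+t)&=\mathbb E\sigma(\alpha+Z)-\phi(\alpha)h^2/12+O(h^3),\\
\mathbb E_{\nu_{-\alpha+h/2}}\sigma(\alpha+t)&=\mathbb E\sigma(\alpha+Z)+\phi(\alpha)h^2/24+O(h^3),
\end{aligned}\tag{1}
$$

*and*

$$\mathbb P_{\nu_{-\alpha}}(|\alpha+t|\le\zeta)\ge h/7.\tag{2}$$

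Thus a sampler who does not know $s$ can push the mean in either direction. The first offset also leaves many inputs almost exactly at the kink.

*Proof.* Let $\omega=U-e$, with $U$ independent and uniform on $[-\zeta,\zeta]$, and let $\rho$ be the density of $\omega$. Given $t$, the acceptance probability is $2\zeta\sum_{i\in\mathbb Z}\rho((t-\psi)/h-i)$. For $F\ge0$, a change of variables gives

$$\mathbb E[F(t)\mathbf 1_{\rm accept}]=2\zeta\,\mathbb E_\omega\Big[h\sum_{i\in\mathbb Z}(F\phi)(\psi+h\omega+ih)\Big].\tag{3}$$

By Poisson summation, the bracket is $1+O(e^{-\kappa})$ for $F=1$, and $\sqrt2+o(1)$ for $F=e^{t^2/4}$. This proves the first two claims.

Now take $F(t)=\sigma(\alpha+t)$. Since $|(F\phi)'(t)|=O((1+t^2)\phi(t))$, the bracket is $O(1)$-Lipschitz in $\psi$. Dropping $h\omega$ therefore costs $O(h\zeta)=O(h^3)$. For the two offsets, what remains is respectively the trapezoid rule and the midpoint rule for

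$$\int_0^\infty H(z)\,dz=\mathbb E\sigma(\alpha+Z),\qquad H(z)=z\phi(z-\alpha).$$

By the Euler–Maclaurin formula, their errors are $-h^2H'(0)/12+O(h^3)$ and $h^2H'(0)/24+O(h^3)$. As $H'(0)=\phi(\alpha)$, we obtain (1).

For (2), keep only the term $i=0$ and the event $|\omega|\le2\zeta$ in (3). That event has probability at least $0.68$, and $0.68\,\phi(1)>1/7$. ∎

### 2.2 Polynomial bounds

Conversely, checking $O(q)$ moments determines the mean to within $1/q$. One-sided approximation of this kind is classical and goes back to Freud. We include a direct proof.

**Lemma 2.** *For every integer $q\ge1$ there are polynomials $\underline\sigma$ and $G$, of degree at most $4q$ and with coefficients of size $2^{O(q)}$, such that $0\le\sigma-\underline\sigma\le G$ on $\mathbb R$ and $\mathbb EG(Z)\le1/q$.*

*Proof.* Let $P(t)$ be the Hermite quotient $\mathrm{He}_{2q+1}(t)/t$, scaled so that $P(0)=1$. Then $P(t)=\prod_{l=1}^q(1-t^2/z_l^2)$ with real $z_l$, and the coefficient of $t^2$ gives $\sum_l z_l^{-2}=q/3$. By the Christoffel–Darboux formula, $P$ is the normalized reproducing kernel at zero. Hence

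$$\mathbb EP(Z)^2=\Big(\sum_{l=0}^q\binom{2l}{l}4^{-l}\Big)^{-1}\le q^{-1/2}.$$

Define

$$\underline\sigma(t)=\frac t2+\frac1\pi\int_0^\infty\frac{t^2}{t^2+z^2}\Big(1-\frac{P(t)^2}{P(\mathrm iz)^2}\Big)dz.$$

The last factor vanishes at $t=\pm\mathrm iz$, so $\underline\sigma$ is a polynomial of degree at most $4q$. Without that factor the right side equals $\sigma(t)$. Since $P(\mathrm iz)\ge1+qz^2/3$,

$$0\le\sigma(t)-\underline\sigma(t)\le\frac{P(t)^2}{\pi}\int_0^\infty\frac{dz}{(1+qz^2/3)^2}\le\frac{P(t)^2}{\sqrt q}=:G(t).$$

Finally, $|P|\le e^{q/3}$ on $[-1,1]$. Both polynomials are thus bounded by $2^{O(q)}$ there, and so are their coefficients. ∎

## 3. Convolutional Nets with Many Patches

An input is $X=(x_1,\dots,x_k)$ with patches $x_j\in\mathbb R^m$, so its dimension is $d=mk$. We let $k\to\infty$ with $k^{c_0}\le m\le k^{1/c_0}$, for a fixed $c_0\in(0,1]$. The network and its loss on $S=\{(X_i,y_i)\}_{i=1}^n$ are

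$$f_w(X)=\sum_{j=1}^k\sigma(w^Tx_j),\qquad L_S(w)=\frac1n\sum_{i=1}^n(f_w(X_i)-y_i)^2.$$

In the *teacher model*, the examples are independent, $X\sim N(0,I_d)$, and $y=f_{w^*}(X)+\xi$ with $\|w^*\|=1$. We consider the *noiseless* case $\xi=0$ and the *noisy* case of independent $\xi\sim N(0,k)$. The latter has constant signal-to-noise ratio, because $f_{w^*}$ has mean $k\mu$ and variance $\Theta(k)$.

### 3.1 The training problem and its relaxations

Estimating the teacher is easy. Writing $x_{ij}$ for the patches of $X_i$, the estimator

$$\bar w=\frac2{nk}\sum_iy_i\sum_jx_{ij}\tag{4}$$

is unbiased and has mean squared error at most $\mathrm{poly}(d)/n$. The loss is also well behaved.

**Proposition 1.** *If $n\ge C_1m\log k$ for a sufficiently large constant $C_1$, then with probability $1-o(1)$:*

*(a) in the noiseless case, $L_S(w)\ge k\|w-w^*\|^2/64$ for all $w$;*

*(b) in the noisy case, $L_S(w)\ge k/8$ for all $w$.*

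*Proof.* Consider the sets $\{(X,y):|f_w(X)-y|\ge t\}$, indexed by $(w,t)$. On $N>m$ examples there are at most $O(Nk/m)^m$ activation patterns. Within each pattern, membership depends on the signs of $2N$ affine functions of $(w,t)$. Shattering thus requires $2^N\le O(Nk/m)^{2m+1}$, and the VC dimension is $O(m\log k)$. With probability $1-o(1)$, all empirical frequencies are therefore within $0.05$ of their probabilities.

For (a), let $\Delta=f_w-f_{w^*}$. Then $\Delta(X)-\Delta(-X)=(w-w^*)^T\sum_jx_j$. By symmetry,

$$\mathbb P\big(|\Delta(X)|\ge\sqrt k\|w-w^*\|/4\big)\ge\tfrac12\mathbb P(|Z|\ge\tfrac12)>0.3.$$

For (b), conditioning on $X$ gives $\mathbb P(|f_w(X)-y|\ge\sqrt k/2)\ge\mathbb P(|Z|\ge\frac12)>0.6$. ∎

A *relaxation* assigns to **every** training set $S$ a function $\tilde L_S$ with $0\le\tilde L_S\le L_S$. Any lifted variables are understood to be minimized out. Its perturbed value is

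$$\tilde p(S,\beta r)=\inf_w\ \tilde L_S(w)+\beta r^Tw,\qquad\beta\ge0.\tag{5}$$

We call the relaxation efficient if this value can be efficiently computed to any inverse polynomial accuracy. The definition allows linear, semidefinite and sum-of-squares relaxations, and does not even require convexity. For $\beta=0$ it covers any algorithm that outputs a valid lower bound on the loss. Up to scaling, the relaxation of [1] is

$$\tilde L_S(w)=\frac1n\sum_i(f_w(X_i)-y_i)_+^2.\tag{6}$$

### 3.2 Planting a second filter

**Theorem 1.** *Let Assumption 1 hold, fix $C>0$, and let $n\le d^C$. Let $V\subset\mathbb R^m$ be a subspace of dimension at most $m/2$, and let $v\in V$ be a unit vector. Let $S$ consist of $n$ independent Gaussian inputs, each labeled by an efficient randomized rule that sees only the projections of its patches onto $V$. Suppose that $|y-k\mu|\le k^{0.51}$ except with negligible probability.*

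*Then there are a random unit vector $u$ and a random training set $S'$ such that:*

*(a) $S'$ is indistinguishable from $S$, even given $V$, $v$ and the labeling rule;*

*(b) $u^Tv\ge1-2k^{-2/5}$;*

*(c) except with negligible probability, $|f_u(X)-y|\le d^{-C}$ for every $(X,y)\in S'$.*

Both teacher models qualify whenever $w^*\in V$, by Gaussian concentration. So do labels drawn from $N(k\mu,k)$ independently of the input.

The construction rests on pooling. The biases (1) add up linearly over patches, while random fluctuations grow only like $\sqrt k$. One key can therefore steer the output toward the label, up to a residual that depends on that key. We correct the residual with a fresh key of much smaller weight. This remains possible because (2) leaves enough patches at the kink.

**Parameters.** Fix a constant number of stages $J$. Let $\kappa$, $\Lambda$ and $1/\theta$ tend to infinity, subject to

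$$J\kappa\le \frac m2,\qquad \zeta\le\min(h^2,\theta),\qquad \theta^2h^{J+1}\sqrt k\ge\Lambda^2,\qquad \theta\le h^3\ \text{ if }J\ge2.\tag{7}$$

Choose mutually orthogonal $\kappa$-dimensional subspaces $B_1,\dots,B_J$ of $V^\perp$, and independent uniform unit vectors $s_\ell\in B_\ell$. Put

$$\tau_\ell^2=\sum_{i=\ell+1}^J\theta^{2i},\qquad u=\sqrt{1-\tau_0^2}\;v+\sum_{\ell=1}^J\theta^\ell s_\ell .$$

Then $\|u\|=1$ and $u^Tv\ge1-2\theta^2$. Define the partial responses

$$a_j^0=\sqrt{1-\tau_0^2}\;v^Tx_j,\qquad a_j^\ell=a_j^{\ell-1}+\theta^\ell s_\ell^Tx_j.$$

With $\sigma_\tau(a)=\mathbb E\sigma(a+\tau Z)$, set

$$M_\ell=\sum_{j=1}^k\sigma_{\tau_\ell}(a_j^\ell).$$

This is the conditional mean that $f_u(X)$ would have if the components in $B_{\ell+1},\dots,B_J$ were Gaussian. In particular, $M_J=f_u(X)$.

**Generating one example.** Draw all patch components orthogonal to $B_1\oplus\dots\oplus B_J$ as independent standard Gaussians. Draw $y$ by the labeling rule. Then, for $\ell=1,\dots,J$, draw the components in $B_\ell$ as follows, independently across patches.

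1. Put $\alpha_j=a_j^{\ell-1}/\theta^\ell$ and $A_\ell=\{j:|\alpha_j|\le1\}$.
2. For $j\notin A_\ell$, use a standard Gaussian vector.
3. For $j\in A_\ell$, sample from CLWE with secret $s_\ell$. Use offset $-\alpha_j$ with probability $p$, and offset $-\alpha_j+h/2$ otherwise.

Here $p\in[1/8,1]$ is chosen to bring the conditional mean of $M_\ell$ as close as possible to $y$, up to an error $\theta^\ell$. That mean is affine in $p$. By (3), its coefficients are explicit integrals depending on the numbers $a_j^{\ell-1}$. A fixed numerical integration routine therefore computes $p$ efficiently, **without knowing $s_\ell,\dots,s_J$**.

The set $S'$ consists of $n$ examples generated independently with the same keys.

**Lemma 3.** *Under (7), for any fixed keys,*

$$\mathbb P\big(|y-k\mu|\le\Lambda\sqrt k\ \text{ and }\ |y-f_u(X)|>2\Lambda\sqrt k\,\theta^J\big)\le e^{-\Omega(\Lambda^2)}.$$

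*Proof.* Constants in this proof may depend on $J$.

We first count the patches available for steering. Each patch lies in $A_1$ independently with probability at least $\theta/2$. Condition on everything drawn before stage $\ell<J$. By (2), $p\ge1/8$ and $\zeta\le\theta$, each patch of $A_\ell$ then lies in $A_{\ell+1}$ independently with probability at least $h/56$. Chernoff bounds give

$$|A_\ell|\ge\frac{\theta k}{4}\Big(\frac h{112}\Big)^{\ell-1}\qquad(1\le\ell\le J).\tag{8}$$

The right side is $\Omega(\Lambda^2)$ by (7), so (8) fails with probability at most $e^{-\Omega(\Lambda^2)}$.

Suppose $|y-k\mu|\le\Lambda\sqrt k$. We show inductively that

$$|y-M_\ell|\le2\Lambda\sqrt k\,\theta^\ell,\tag{9}$$

discarding an event of probability $e^{-\Omega(\Lambda^2)}$ at each step. The variable $M_0$ has mean $k\mu$ and is a $\sqrt k$-Lipschitz function of a standard Gaussian vector. This gives (9) for $\ell=0$.

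Now condition on everything drawn before stage $\ell$, and assume (8) for $\ell$ and (9) for $\ell-1$. With $t_j=s_\ell^Tx_j$, the $j$th term of $M_\ell$ is

$$\theta^\ell\,\sigma_{\tau_\ell/\theta^\ell}(\alpha_j+t_j).\tag{10}$$

If $t_j$ is Gaussian, the mean of (10) is exactly the $j$th term of $M_{\ell-1}$. Moreover, $0\le\sigma_\tau-\sigma\le\tau$. The ratio $\tau_\ell/\theta^\ell$ is zero for $\ell=J$, and at most $2\theta\le2h^3$ otherwise. So (1) also holds for the smoothed activation in (10). Summing over $A_\ell$,

$$\mathbb E[M_\ell\mid\text{past}]=M_{\ell-1}+(1-p)D_+-pD_-,$$

where

$$D_-=(2+O(h))D_+,\qquad D_+\ge\theta^\ell h^2|A_\ell|/100.$$

As $p$ ranges over $[1/8,1]$, the drift covers $[-D_+/2,D_+/2]$. By (7) and (8),

$$D_+=\Omega(\theta^{\ell+1}h^{\ell+1}k)=\Omega(\Lambda^2\sqrt k\,\theta^{\ell-1}).$$

Since $\Lambda\to\infty$, this exceeds $2|y-M_{\ell-1}|$. The chosen $p$ therefore puts the conditional mean within $\theta^\ell$ of $y$.

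Conditionally, the terms (10) are independent. Each is a $\theta^\ell$-Lipschitz function of a variable with $\mathbb Ee^{t_j^2/4}\le2$. By the sub-Gaussian Hoeffding inequality, $M_\ell$ is within $\Lambda\sqrt k\,\theta^\ell$ of its conditional mean, except with probability $e^{-\Omega(\Lambda^2)}$. This proves (9), and the case $\ell=J$ is the lemma. ∎

**Lemma 4.** *A test that distinguishes $S'$ from $S$ with advantage $\varepsilon$ yields a CLWE test with advantage at least $\varepsilon/J-2e^{-\kappa}$. The additional cost is $n\cdot\mathrm{poly}(d,1/\zeta,\log n)$.*

*Proof.* Let $S_\ell$ be generated by running stages $1,\dots,\ell$ and filling the later subspaces with standard Gaussians. Then $S_J=S'$. Also $S_0$ has the law of $S$, because the labeling rule sees only $V$. So the test distinguishes some pair $S_{\ell-1},S_\ell$ with advantage at least $\varepsilon/J$.

Given challenge samples, choose $s_1,\dots,s_{\ell-1}$ ourselves and run the first $\ell-1$ stages. We can then compute $A_\ell$, all offsets and $p$ for every example. Run stage $\ell$ on the challenge samples, and fill the later subspaces with Gaussians.

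CLWE samples produce $S_\ell$. Null samples produce $S_{\ell-1}$, since the accepted vectors are independent standard Gaussians whatever offsets are requested. Stop each rejection loop after $\lceil(\kappa+\log(nk))/\zeta\rceil$ draws. In either case, the probability that some loop is cut short is at most $e^{-\kappa}$. ∎

*Proof of Theorem 1.* Choose a constant $J\ge2$ with $2k^{0.51-J/5}\le d^{-C}$. Set

$$\theta=k^{-1/5},\qquad\Lambda=k^{0.01},\qquad\kappa=\lfloor k^{c_0/(10(J+1))}\rfloor,\qquad\zeta=\kappa^{-b},\tag{11}$$

where $b$ is a sufficiently large constant. Then $h^{J+1}\ge k^{-1/20}$, and (7) holds. Part (b) is the bound $u^Tv\ge1-2\theta^2$. Lemma 3 and a union bound give (c). All parameters are polynomial in $\kappa$, so Lemma 4 and Assumption 1 give (a). ∎

### 3.3 Failure of every efficient relaxation

**Theorem 2.** *Let Assumption 1 hold and fix $C>0$. Draw $n\le d^C$ examples from either teacher model. For every efficient relaxation, each of the following holds except with negligible probability.*

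*(a) The unperturbed value satisfies $\tilde p(S,0)\le d^{-C}$.*

*(b) For any $\beta$ and $r$ chosen independently of $S$ with $\beta\|r\|\ge d^{-C}$,*

$$\tilde p(S,\beta r)\le-(1-k^{-1/3})\,\beta\|r\|.$$

*(c) For fixed $\beta\ge d^{-C}$ and independent $r\sim N(0,I_m)$, every minimizer $\hat w$ of (5) satisfies $\|\hat w-w^*\|\ge1-o(1)$.*

Compare this with Proposition 1. With noise, the true optimum is at least $k/8$, yet no efficient relaxation improves noticeably on the trivial bound zero. Without noise, every minimizer of $L_S(w)+\beta r^Tw$ is within $64\beta\|r\|/k$ of $w^*$, yet the relaxed minimizers are far away. Polynomially many repetitions do not help, because the exceptional probability is negligible.

*Proof.* Put $v=-r/\|r\|$, or $v=w^*$ for part (a). Apply Theorem 1 with $V=\mathrm{span}(w^*,v)$ and a sufficiently large constant $C'$. The relaxation is valid on $S'$ too. Hence, except with negligible probability,

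$$\tilde p(S',\beta r)\le L_{S'}(u)+\beta r^Tu\le d^{-2C'}-(1-2k^{-2/5})\beta\|r\|.$$

The thresholds in (a) and (b) exceed this bound by an inverse polynomial. If either claim failed with non-negligible probability, approximating $\tilde p$ would distinguish $S$ from $S'$.

For (c), we have $\|r\|\ge1$ and $|v^Tw^*|\le m^{-1/4}$ except with negligible probability. Since $\tilde L_S\ge0$, part (b) gives $v^T\hat w\ge1-k^{-1/3}$. Therefore $\|\hat w-w^*\|\ge v^T(\hat w-w^*)\ge1-o(1)$. ∎

The simple relaxation (6) already attains the bound in (b). Suppose $n\ge m$ and $\beta\|r\|\le1$. Symmetrization and contraction give

$$\mathbb E\sup_{\|w\|=1}\Big|\frac1{nk}\sum_{i,j}\sigma(w^Tx_{ij})-\mu\Big|=O\big(\sqrt{m/(nk)}\big)=o(1).$$

The average label is $(1+o(1))k\mu$. By Jensen's inequality, with probability $1-o(1)$, the function (6) is at least $\frac{k^2}{7}(\|w\|-1-o(1))_+^2$ for all $w$. Its perturbed value is thus at least $-(1+o(1))\beta\|r\|$. To first order, the relaxation of [1] is as tight as any efficient relaxation, and all it certifies is an upper bound on the norm of the filter.

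Part (a) also applies to every larger architecture, since a lower bound for a larger class is a lower bound for ours. Examples are nets with many filters, nets with trainable output weights, and fully connected nets with $k$ hidden units.

### 3.4 Extra examples can make learning hard

Relaxations are attractive partly because further consistent constraints can only tighten them. No efficient learner enjoys such robustness here. Put $\delta=k^{1/3}$, which is a vanishing fraction of the standard deviation of the labels. Let $\mathcal G_u$ be the teacher model with filter $u$ and noise uniform on $[-\delta,\delta]$.

**Theorem 3.** *Let Assumption 1 hold. There is a random pair $(u,\mathcal Q)$, with $u$ uniform on the unit sphere and $\mathcal Q$ a distribution supported on $\{|y-f_u(X)|\le2\delta\}$, with the following property. Polynomially many samples from*

$$k^{-1/5}\mathcal G_u+(1-k^{-1/5})\mathcal Q$$

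*are indistinguishable from Gaussian inputs with independent labels. For any fixed $c>0$, an efficient algorithm finds a unit vector $\hat w$ with $\hat w^Tu\ge c$ only with negligible probability.*

Given enough examples from $\mathcal G_u$ alone, (4) recovers $u$. The mixture still determines the filter: by Proposition 1(a), any filter that fits a large enough sample to within $2\delta$ is $O(k^{-1/6})$-close to $u$.

*Proof.* Use (11) with $J=1$. Choose $v$ and $B_1\perp v$ uniformly at random, and let $V=\mathrm{span}(v)$. Draw $y$ independently and uniformly from $I=[k\mu-k^{0.51},k\mu+k^{0.51}]$. Make one change to the construction: on the event

$$\Omega=\{y\in I,\ |y-M_0|\le3\delta/2\},$$

draw all components in $B_1$ as Gaussians. Call the resulting law $\mathcal P$.

Except with negligible probability, $|y-f_u(X)|\le2\delta$. Off $\Omega$ this follows from Lemma 3, whose error bound is $2k^{0.31}=o(\delta)$. On $\Omega$ it follows from Gaussian concentration, which gives $|f_u(X)-M_0|\le k^{0.31}$. Gaussian concentration also shows that $\mathcal G_u(\Omega^c)$ is negligible.

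Let $\phi_d$ be the standard Gaussian density on $\mathbb R^d$. On $\Omega$, the density of $\mathcal P$ is $\phi_d(X)/(2k^{0.51})$, while that of $\mathcal G_u$ is at most $\phi_d(X)/(2\delta)$. Since $\delta/k^{0.51}\ge k^{-1/5}$, the measure $\mathcal P-k^{-1/5}\mathcal G_u|_\Omega$ is nonnegative. Restrict it to $\{|y-f_u(X)|\le2\delta\}$ and normalize to obtain $\mathcal Q$. The mixture in the theorem is then within negligible total variation distance of $\mathcal P$.

The event $\Omega$ does not involve $s_1$, so Lemma 4 applies unchanged, even to tests that know $v$. On null data, $\hat w$ is independent of $v$, and $|\hat w^Tv|\le m^{-1/4}$ except with negligible probability. The same must hold on the mixture, and $\|u-v\|=o(1)$. ∎

## 4. Phase Transition in Running Time

We now determine how much time a useful lower bound needs. A *certifier* is an algorithm that returns a lower bound on $\min_wL_S(w)$ for every $S$. It may choose the sample size, and reading the samples counts toward its running time. It *succeeds at level $c$* if, in the noisy teacher model, it returns at least $ck$ with probability at least $1/2$.

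A sharp exponent requires a stronger assumption, analogous to the subexponential hardness of learning with errors assumed in [15].

**Assumption 2.** For all constants $b\ge1$ and $\eta>0$, circuits of size $\exp(\kappa^{1-\eta})$ have advantage $o(1)$ against CLWE with $\zeta=\kappa^{-b}$.

**Theorem 4.** *Let $\Gamma=\min(m,\sqrt k)$.*

*(a) Some certifier succeeds at level $1/8$ in time $\exp(O(\Gamma\log d))$.*

*(b) Under Assumption 2, for any fixed $c>0$ and $\eta\in(0,1)$, no certifier succeeds at level $c$ in time $\exp(\Gamma^{1-\eta})$.*

The exponent $\sqrt k$ is where Lemmas 1 and 2 meet. Checking $q$ moments leaves an uncertainty of order $k/q$ in the output, and this must fall below the noise level $\sqrt k$.

*Proof of (b).* Run the construction with $v=w^*$, $V=\mathrm{span}(v)$, $J=1$, and

$$\kappa=\lfloor\Gamma^{1-\eta/2}\rfloor,\qquad\theta=k^{-\eta/12},\qquad\Lambda=k^{\eta/24}.$$

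Since $h^2\sqrt k\ge k^{\eta/4}$, condition (7) holds with $\zeta=\kappa^{-b}$ for a large constant $b$. By Lemma 3 and concentration of the label, $|y-f_u(X)|\le2\Lambda\theta\sqrt k=o(\sqrt k)$ except with probability $e^{-\Omega(\Lambda^2)}$.

Both $y$ and $f_u(X)$ have fourth moment $O(k^4)$, the latter by Lemma 1. Cauchy–Schwarz then gives $\mathbb EL_{S'}(u)=o(k)$, for every $n$. So on $S'$ a certifier returns at least $ck$ with probability $o(1)$. By Lemma 4, a successful certifier would give a CLWE test with advantage $1/2-o(1)$ and size $\exp(O(\Gamma^{1-\eta}))\le\exp(\kappa^{1-\eta/4})$. This contradicts Assumption 2. ∎

*Proof of (a).* If $m\le\sqrt k$, take $n=\lceil C_1m\log k\rceil$. Enumerate the $(nk)^{O(m)}$ activation patterns, as in [7, 8], and solve a convex quadratic program for each. This computes $\min L_S$, which is at least $k/8$ with probability $1-o(1)$ by Proposition 1.

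Otherwise, apply Lemma 2 with $q=\lceil6\sqrt k\rceil$. With $\bar w$ from (4), form the dual vector

$$\lambda_i=\operatorname{sign}(y_i-f_{\bar w}(X_i))-k^{-1/2}.$$

Since $\lambda_i\le1$, we have $\lambda_i\sigma\le\lambda_i\underline\sigma+G$. Hence

$$\frac1n\sum_i\lambda_if_w(X_i)\le Q(w):=\frac1n\sum_{i,j}(\lambda_i\underline\sigma+G)(w^Tx_{ij}).$$

Compare $Q$ with the polynomial $\bar Q(w)=k\,\mathbb E(G-k^{-1/2}\underline\sigma)(w^Tg)$, where $g\sim N(0,I_m)$. On the unit sphere,

$$\bar Q(w)\le k/q-\sqrt k(\mu-1/q)\le-1.$$

The certifier checks whether the coefficient vectors of $Q$ and $\bar Q$ are within $\ell_1$ distance $1/2$. If not, it returns zero. If so, then $Q\le0$ on the sphere, and by homogeneity $\sum_i\lambda_if_w(X_i)\le0$ for all $w$. Cauchy–Schwarz gives

$$L_S(w)\ge\frac{(\lambda^Ty)_+^2}{n\|\lambda\|^2}\qquad\text{for all }w,\tag{12}$$

and the certifier returns this number. Its output is therefore valid on every training set.

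It remains to analyze the teacher model. Let $\lambda_i^0=\operatorname{sign}(\xi_i)-k^{-1/2}$. The error bound for (4) gives $\mathbb E|f_{\bar w}(X_i)-f_{w^*}(X_i)|\le\mathrm{poly}(d)\,n^{-1/2}$. Splitting according to whether $|\xi_i|\le n^{-1/4}$, we obtain

$$\mathbb P(\lambda_i\ne\lambda_i^0)\le\mathrm{poly}(d)\,n^{-1/4}.$$

With $\lambda^0$ in place of $\lambda$, the polynomial $Q$ is an average of $n$ independent polynomials with mean $\bar Q$. Each has $d^{O(q)}$ coefficients, with second moments at most $d^{O(q)}$. By Cauchy–Schwarz, restoring $\lambda$ changes the coefficient vector by at most $d^{O(q)}n^{-1/8}$ in expected $\ell_1$ norm. For $n=d^{C_2q}$ with $C_2$ large, the check thus passes with probability $1-o(1)$.

Finally, $\mathbb E\lambda_i^0y_i=\mathbb E|\xi_i|-\mu\sqrt k=\mu\sqrt k$. The same estimates give $\lambda^Ty/n=(1+o(1))\mu\sqrt k$ with probability $1-o(1)$. Since $\|\lambda\|^2/n\le(1+k^{-1/2})^2$, the bound (12) is at least $(1-o(1))k/(2\pi)>k/8$. ∎

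## 5. Conclusion

For a convolutional filter on Gaussian data, learning is easy and certification is hard. The noiseless loss lies above a strongly convex quadratic centered at the teacher. Yet, under Assumption 1, every efficient relaxation nearly vanishes next to any prescribed unit vector. Pooling causes this gap, because it adds up biases that cannot be detected in any one patch. Under Assumption 2, a constant-factor certificate for the noisy loss costs time $\exp(\min(m,\sqrt k)^{1\pm o(1)})$.

The lower bounds are conditional, and they do not exclude convex estimators whose objective is computed from the data. They also leave open the case of overlapping patches, and that of relaxations which exploit exact interpolation beyond every inverse polynomial precision.
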